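# Exact parameter estimation under finite excitation without state derivatives: a converse theorem for smooth estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent learning (CL) can recover linearly entering parameters exactly from a finite period of excitation, without measuring the state derivative. This paper determines how far that property extends to nonlinear parameterizations. The plants are smooth and control-affine. They have one scalar analytic uncertainty, which enters along a constant direction and depends on variables of relative degree one. The estimators combine finite-dimensional $C^\infty$ filters with arbitrary logic and an unlimited history stack, updated at prescribed sampling instants.

If the uncertainty is injectively parameterized and is a ratio of two functions from a fixed finite-dimensional space, the parameters are recovered in finite time under a rank condition. If it is not such a ratio, then for every estimator, and arbitrarily near every experiment, there are experiments for a whole ball of parameters that leave identical records. Convergence under finite excitation is then impossible, provided the plant can be brought arbitrarily quickly to a parameter-independent equilibrium. An example shows that $C^\infty$ cannot be replaced by $C^k$ for any finite $k$.

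## I. Introduction

Online identification is most useful when it can be completed during a transient, since a regulated plant eventually stops producing informative data. Classical adaptive laws need persistent excitation (PE) for parameter convergence. CL [2] reuses recorded data and needs excitation only over a finite interval, but its original form requires the state derivative.

Kamalapurkar, Reish, Chowdhary, and Dixon [1] replace the derivative with the output of an observer and purge the inaccurate data recorded during its transient. They report asymptotic convergence under PE, but only an ultimate bound under finite excitation. For linear parameterizations, this gap can be closed by integrating or filtering the dynamics [3]–[5].

Many parameters do not enter linearly. Examples are the slope of a friction characteristic and an inner weight of a neural network. Convergence results for such models use nonlinear versions of PE [6], [7]. Weaker excitation suffices for separable regressions, in which known signals multiply nonlinear functions of the parameters [8], [9]. Globally identifiable polynomial models can be rearranged into linear regressions, but those regressions contain derivatives of the measurements [10]. Exact derivatives can be generated by nonsmooth differentiators [11]. These results leave open whether a better smooth observer, or a better recording and purging rule, could remove the ultimate bound for a general nonlinear parameterization.

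In this paper, that question is answered for plants with one scalar analytic uncertainty whose arguments have relative degree one (Assumption 1). The estimator may run any finite-dimensional $C^\infty$ filter between prescribed sampling instants, and may do anything at those instants. For injectively parameterized plants that can be brought to rest (Assumption 2), such an estimator can converge under finite excitation **if and only if** the uncertainty is linear-fractional. In particular, the slope $\theta$ in $\tanh(\theta y)$ cannot be learned exactly, however long and rich the period of excitation is.

Sufficiency follows by clearing denominators in integral CL [3]. The contribution is necessity, for which no earlier result appears to be available. It is an obstruction in the spirit of Brockett's condition [12] and of nonexistence theorems for finite-dimensional filters [13], although neither is used. The proof borrows the maximal-rank argument of accessibility theory [14], a deterministic form of the interpolation step in Norris's lemma [15], and the chattering lemma [16]. Its main step is an induction on rank, which handles filters that begin to acquire information more slowly than any power of time.

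## II. System dynamics

Consider the plant
$$
\dot x=f(x)+g(x)u+b\,\varphi(y,\theta),\qquad y=h(x),\tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^d$. The unknown constant $\theta$ belongs to a connected open set $\Theta\subset\mathbb R^P$. The signals $x$ and $u$ are measured without noise, and $\dot x$ is not measured. Smooth means $C^\infty$, and $\varphi_\theta\triangleq\varphi(\cdot,\theta)$.

**Assumption 1.** The known functions $f,g,h$ are smooth, $b\neq0$ is a known constant vector, and the known function $\varphi:\mathbb R^d\times\Theta\to\mathbb R$ is real analytic. The matrix $Dh(x)g(x)$ has rank $d$ for all $x$.

An *experiment* is a triple $(x(0),\theta,u)$, with $u$ smooth, for which the solution exists on the interval under consideration. The next assumption is used only to end the excitation.

**Assumption 2.** $f(0)=0$ and $\varphi(h(0),\theta)=0$ for all $\theta$. For every experiment on $[0,t']$ and every $t''>t'$, the input has a smooth extension for which $x(t)=0$ and $u(t)=0$ when $t\ge t''$.

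The extension exists for fully actuated first-order and mechanical systems, where one can prescribe a smooth motion and solve for $u$.

**Definition 1.** The function $\varphi$ is *linear-fractional* if there is a finite-dimensional space $V$ of real analytic functions on $\mathbb R^d$ such that, for every $\theta\in\Theta$,
$$
\beta_\theta\varphi_\theta=\alpha_\theta\quad\text{for some }\alpha_\theta,\beta_\theta\in V,\ \beta_\theta\not\equiv0.\tag{2}
$$

Linear and separable parameterizations correspond to $\beta_\theta=1$. No regularity in $\theta$ is required of $\alpha_\theta$ or $\beta_\theta$.

## III. CL-based estimation with smooth filters

**Definition 2.** A *smooth estimator* has prescribed sampling instants $0=t_0<t_1<\cdots$, with $t_k\to\infty$, and operates as follows.

1. At $t_k$, it records $x(t_k)$, $u(t_k)$ and, if $k\ge1$, the filter state $z(t_k^-)$.
2. As an arbitrary function of all its records, it selects a finite dimension, a value $z(t_k)$, and a smooth function $F_k$.
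3. It runs the filter $\dot z=F_k(t,z,x,u)$ until $t_{k+1}$. The solution is required to exist on $[t_k,t_{k+1}]$ in every experiment.

The estimate $\hat\theta(t)$ is an arbitrary function of the records and of $(t,z(t),x(t),u(t))$.

For a smooth plant and prescribed sampling instants, the estimator of [1] has this form. Its observer and update law constitute the filter, while singular value maximization and purging belong to step 2. The definition also allows every sample to be stored, gains to be raised without bound from one interval to the next, and global optimization to be performed on the records.

## IV. Algorithm to record the history stack

Suppose that (2) holds, and let $V^k$ be the span of the $k$-fold products of elements of $V$. For $\psi\in V^4$, define
$$
I_t(\psi)\triangleq\int_0^t\psi(y)\varphi_\theta(y)\,d\tau,\qquad M_t(\psi)\triangleq\int_0^t\psi(y)\,d\tau .
$$
The function $\Lambda_\psi(x)\triangleq\int_0^{b^Tx/|b|^2}\psi(h(x-sb))\,ds$ satisfies $D\Lambda_\psi\,b=\psi\circ h$. Hence
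$$
I_t(\psi)=\Lambda_\psi(x(t))-\Lambda_\psi(x(0))-\int_0^tD\Lambda_\psi(x)\big(f(x)+g(x)u\big)\,d\tau .
$$
Finitely many smooth integrators therefore provide the linear functionals $I_t$ and $M_t$. At $t_k$, the estimate is set to any $\vartheta\in\Theta$ such that
$$
I_{t_k}(\chi\beta_\vartheta)=M_{t_k}(\chi\alpha_\vartheta)\quad\text{for all }\chi\in V^3.\tag{3}
$$

**Theorem 1.** Let Assumption 1 hold, let $\varphi$ be linear-fractional, and let $\theta\mapsto\varphi_\theta$ be injective. Let $\Upsilon$ be a column of basis functions of $V^2$. If
$$
\int_0^{t_k}\Upsilon(y)\Upsilon^T(y)\,dt\succ0,\tag{4}
$$
then $\hat\theta(t)=\theta$ for all $t\ge t_k$.

*Proof.* By (2), the true parameter satisfies (3). If $\vartheta$ satisfies (3), the choice $\chi=\beta_\theta(\beta_\vartheta\alpha_\theta-\beta_\theta\alpha_\vartheta)$ gives
$$
\int_0^{t_k}(\beta_\vartheta\alpha_\theta-\beta_\theta\alpha_\vartheta)^2(y)\,dt=0 .
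$$
By (4), $\beta_\theta\beta_\vartheta(\varphi_\theta-\varphi_\vartheta)\equiv0$. Analyticity and injectivity give $\vartheta=\theta$. Condition (4) persists at later sampling instants. ∎

When $d=1$, condition (4) holds as soon as $y$ is not constant.

## V. Analysis

The converse rests on a comparison between changes of the parameter and changes of the input. If the effect of a parameter change on the plant and filter cannot be reproduced by an input change, then the filter encodes a relation of the form (2) to high accuracy. Section V-A rules out such approximate relations, Section V-B makes the comparison, and Section V-C applies it to estimators.

### A. Approximation by linear-fractional functions

Given $\theta_1,\dots,\theta_k$, the $2^k$ functions $\prod_{l\in S}\varphi_{\theta_l}$, $S\subset\{1,\dots,k\}$, are called the *subset products*.

**Lemma 1.** The function $\varphi$ is linear-fractional if and only if, for some $k$, the subset products are linearly dependent for every choice of $\theta_1,\dots,\theta_k$.

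*Proof.* Suppose that (2) holds with $\dim V=R$. After multiplication by $\prod_l\beta_{\theta_l}$, all subset products lie in $V^k$, which has dimension at most $(k+1)^R$. They are therefore dependent when $2^k>(k+1)^R$.

Conversely, take the least $k$ with the stated property. Fix $\theta_1,\dots,\theta_{k-1}$ whose subset products are independent, and let $V$ be their span. For $\theta_k=\theta$, a dependence has the form $\beta\varphi_\theta=\alpha$ with $\alpha,\beta\in V$ not both zero. Hence $\beta\not\equiv0$. ∎

In the rest of Sections V-A and V-B, $\varphi$ is not linear-fractional. Let
$$
\gamma(\xi)\triangleq(\sin\pi\xi,\ \sin\pi^2\xi,\dots,\sin\pi^d\xi).
$$
The frequencies are rationally independent, so $\gamma(\mathbb R)$ is dense in $[-1,1]^d$. Consequently, no nonzero analytic function on $\mathbb R^d$ vanishes on an arc of a translate of $\gamma$.

**Lemma 2.** Fix $R$, a compact set $\mathcal Y\subset\mathbb R^d$, and a closed cube $J\subset\Theta$. There are $n_R\ge1$ and $c>0$ with the following property for all sufficiently small $\eta$.

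Let $y_0\in\mathcal Y$, let $I\subset[0,1]$ be an interval of length $\eta$, and let $J'\subset J$ be a cube of side $\eta$. For $\theta\in J'$, let $\alpha_\theta,\beta_\theta$ belong to a common space of functions on $I$ of dimension at most $R$, with $\beta_\theta$ nowhere zero. Then
$$
\sup_{\xi\in I,\ \theta\in J'}\left|\varphi(y_0+\gamma(\xi),\theta)-\frac{\alpha_\theta(\xi)}{\beta_\theta(\xi)}\right|\ge c\,\eta^{n_R}.
$$

*Proof.* Choose $k$ with $2^k>(k+1)^R$, and form the $2^k\times2^k$ determinant
$$
H\triangleq\det\Big[\prod_{l\in S}\varphi(y_0+\gamma(\xi_j),\theta_l)\Big]_{S,j}.
$$
By Lemma 1 and the property of $\gamma$, for each $y_0$ this is a nonzero analytic function on the connected set $\mathbb R^{2^k}\times\Theta^k$. By compactness, there is $n_R\ge1$ such that, at every point of $\mathcal Y\times[0,1]^{2^k}\times J^k$, some derivative in $(\xi_j,\theta_l)$ of order at most $n_R$ exceeds a fixed positive constant in modulus. Taylor's theorem and equivalence of norms on polynomials give $\sup|H|\ge c'\eta^{n_R}$ on $I^{2^k}\times(J')^k$.

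If $\varphi$ is replaced by $\alpha_\theta/\beta_\theta$, the determinant vanishes, by the dimension count in Lemma 1. The claim follows because the determinant is a polynomial in the values of $\varphi$, hence Lipschitz on bounded sets. ∎

### B. Parameter sensitivity of a control-affine system

Consider an auxiliary system on $\mathbb R^N$,
$$
\dot w=X_\theta(w)+G(w)\nu,\qquad X_\theta\triangleq A+\varphi(h(\cdot),\theta)\,b,\qquad t\in[0,T],\tag{5}
$$
with a fixed initial state. In this subsection, $A$, $b$, $h$, and the columns $G_1,\dots,G_m$ are smooth functions of $w$.

Let $\Omega$ be the convex set of pairs $\omega=(\theta,\nu)$, where $\theta$ lies in a closed cube $J\subset\Theta$ and $\nu:[0,T]\to[0,1]^m$ is measurable. Assume that all the trajectories remain in a compact set $\mathcal K$ on which $Dh\,G$ has rank $d$. Let $B(\omega,\rho)$ denote a closed ball in $\Omega$ for the norm $|\theta|+\|\nu\|_{L^1}$.

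Let $\Psi(s;\omega)$ be the fundamental matrix of the linearization of (5), with $\Psi(0)=I$. For a vector field $Y$, possibly dependent on $\theta$, put $\widehat Y(s)\triangleq\Psi(s)^{-1}Y(w(s))$. With $[X,Y]=DY\,X-DX\,Y$, the variational equations give
$$
\frac{d}{ds}\widehat Y=\widehat{[X_\theta+G\nu(s),Y]},\qquad
\zeta_l(t)\triangleq\Psi(t)^{-1}\partial_{\theta_l}w(t)=\int_0^t\partial_{\theta_l}\varphi\;\widehat b(s)\,ds,\tag{6}
$$
where $\theta_l$ now denotes the $l$th coordinate of $\theta$.

By Gronwall's inequality, the derivatives of each order of $w$, $\Psi^{\pm1}$, $\widehat Y$, and $\zeta_l$ with respect to $\omega$ are bounded in the above norm, uniformly in time and on $\Omega$. These functions are also uniformly Lipschitz in time.

Let $\mathcal W_i(t)$ be the family of functions of $\omega$ of the form
$$
W=\widehat G_{j_1}(s_1)\wedge\cdots\wedge\widehat G_{j_i}(s_i),\qquad s_1,\dots,s_i\in[0,t],
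$$
with $\mathcal W_0(t)=\{1\}$. Define
$$
D_i(t,\omega)\triangleq\max_{W\in\mathcal W_i(t)}|W|,\qquad
S_i(t,\omega)\triangleq\max_{W\in\mathcal W_i(t),\ l}|W\wedge\zeta_l(t)|.
$$
Thus $D_{i+1}$ is small when the input acts in essentially at most $i$ directions, and $S_i$ measures whether the parameter supplies another direction. The objective is to prove the following statement for $0\le i\le N$.

> $(\mathrm H_i)$ There is $L_i\ge2$ such that, for all sufficiently small $\varepsilon$, uniformly in $t$ and $\omega$,
> $$D_{i+1}(t,\cdot)\le\varepsilon^{L_i}\text{ on }B(\omega,\varepsilon^{1/L_i})\quad\Longrightarrow\quad S_i(t,\omega)\le\varepsilon .$$

Part 1 derives an approximate relation involving $\varphi$. Part 2 uses Lemma 2 to improve a bound of order $\varepsilon$ to one of order $\varepsilon^2$. Part 3 completes the induction. The positive constants $c,C$ may change from line to line, and never depend on $\varepsilon$, $\omega$, or the times.

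For polynomials of bounded degree in a bounded number of variables, compactness of the unit sphere gives three facts.

- **(P1)** In one variable, $\sup_{[0,1]}|q|\le C\sup_{[0,1/2]}|q|$.
- **(P2)** Given two polynomials on $[0,1]$, there is a point at which each has modulus at least $c$ times its supremum.
- **(P3)** On the unit cube, $|q|\ge\frac12\sup|q|$ throughout some subcube of side $c$.

Fix $\mu>0$. On a segment or cube of size $O(\varepsilon^\mu)$, a function with bounded derivatives of every order is within $\varepsilon^4$ of a Taylor polynomial whose degree depends only on $\mu$. After rescaling, (P1)–(P3) therefore apply to such functions, with errors $O(\varepsilon^4)$.

#### Part 1: An approximate relation

For $w$ near $\mathcal K$ and small $\xi$, let $\Phi_\xi(w)$ be the flow, with $\Phi_0=\mathrm{id}$, of the $\xi$-dependent field
$$
K_\xi\triangleq G\,(Dh\,G)^\dagger\gamma'(\xi),
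$$
where $\dagger$ denotes the pseudoinverse. This flow does not depend on $\theta$, and $h(\Phi_\xi(w))=h(w)+\gamma(\xi)$. Writing $\Phi_\xi^*Y\triangleq(D\Phi_\xi)^{-1}Y\circ\Phi_\xi$ gives
$$
\Phi_\xi^*X_\theta=\Phi_\xi^*A+\varphi(h+\gamma(\xi),\theta)\,\Phi_\xi^*b.\tag{7}
$$

**Lemma 3.** For every $i$ and $\mu>0$ there is $L$ such that the following holds for small $\varepsilon$. If $t\ge\varepsilon^2$ and $D_{i+1}(t,\cdot)\le\varepsilon^L$ on $B(\omega,\varepsilon)$, then, at $\omega$,
$$
\big|W\wedge\Psi(s)^{-1}(\Phi_\xi^*X_\theta-X_\theta)(w(s))\big|\le\varepsilon^4
$$
for all $W\in\mathcal W_i(t)$, $s\in[0,t]$, and $\xi\in[0,\varepsilon^\mu]$.

*Proof.* Suppose that $|W\wedge\widehat Y(s)|\le\tau^2$ for all $s\le t$ on $B(\omega,r)$, where $\tau\le t$. Take $s\le t$ and a point of $B(\omega,r-C\tau)$. Replace its control by the constant $0$ or $e_j$ on an interval of length $\tau$ in $[0,t]$ that contains $s$. The new point lies in $B(\omega,r)$.

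Let $X$ be $X_\theta$ or $X_\theta+G_j$, respectively. Integration of (6) over the interval gives, at the new point,
$$
\tau\,\big|W\wedge\widehat{[X,Y]}(s)\big|\le2\tau^2+C\tau^2 .
$$
The two points are $O(\tau)$ apart. Hence $|W\wedge\widehat{[X,Y]}(s)|\le C\tau$ at the original point as well. By subtraction, the same bound holds for $[G_j,Y]$.

Choose an integer $k\ge5/\mu$ and put $L=5\cdot2^k$. Start from $Y=G_j$ and apply this step up to $k$ times. At $\omega$, the result is $|W\wedge\widehat Y(s)|\le C\varepsilon^5$ for every field $Y$ obtained from a column of $G$ by at most $k$ brackets with $X_\theta$ or with columns of $G$.

The identity $\partial_\xi\Phi_\xi^*Y_\xi=\Phi_\xi^*(\partial_\xi Y_\xi+[K_\xi,Y_\xi])$ shows that the derivatives of $\Phi_\xi^*X_\theta$ of orders $1,\dots,k$ at $\xi=0$ are combinations of these fields with bounded coefficients. Taylor's theorem in $\xi$ completes the proof. ∎

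#### Part 2: Improvement of the sensitivity bound

**Lemma 4.** Assume $(\mathrm H_j)$ for all $j<i$. There are $\mu\in(0,1)$ and $L$ such that the following holds for small $\varepsilon$. Suppose that $t\ge\varepsilon^2$, $s\in[0,t]$, and
$$
D_{i+1}(t,\cdot)\le\varepsilon^L,\qquad S_i(s,\cdot)\le\varepsilon\qquad\text{on }B(\omega,\varepsilon^\mu).
$$
Then $|W\wedge\widehat b(s)|\le\varepsilon^2$ at $\omega$ for every $W\in\mathcal W_i(t)$.

*Proof.* Use Lemma 2 with $\mathcal Y=h(\mathcal K)$. Starting from $\kappa_i=1$, define for decreasing $j$
$$
R_j=1+2N\big(\lceil4/\kappa_j\rceil+1\big)^N,\qquad
\lambda_j=\frac{\kappa_j}{6\,n_{R_j}},\qquad
\kappa_{j-1}=\frac{\lambda_j}{L_{j-1}}\quad(j\ge1).\tag{8}
$$
Choose $\mu>0$ smaller than every $\lambda_j$ and every $\kappa_j/L_j$ with $j<i$. Then take $L$ from Lemma 3. Put $\rho=\varepsilon^\mu/(2N+2)$ and $B_k=B(\omega,k\rho)$.

Suppose that the conclusion fails for some $W$. For a suitable unit linear functional $\ell$, the covector defined by
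$$
p(\omega')v\triangleq\ell\big(W(\omega')\wedge\Psi(s;\omega')^{-1}v\big)
$$
satisfies $|p\,b(w(s))|>\varepsilon^2$ at $\omega$. Below, $w$ stands for $w(s)$.

*Step 1: Selection of a rank.* Call $j$ admissible if $j=0$, or if $s\ge\varepsilon^{\lambda_j}$ and $D_j(s,\cdot)\ge\varepsilon^{\lambda_j}$ somewhere in $B_{2j}$. Let $j\le i$ be the largest admissible index. Write $\sigma=\varepsilon^{\lambda_j}$ and $\kappa=\kappa_j$. Then
$$
S_j(s,\cdot)\le\varepsilon^\kappa\quad\text{on }B_{2j+1}.\tag{9}
$$
For $j=i$, this is a hypothesis. For $j<i$, the index $j+1$ is inadmissible and $\lambda_{j+1}=L_j\kappa$. If $s<\varepsilon^{L_j\kappa}$, then (9) follows from $S_j\le Cs$. Otherwise, $D_{j+1}(s,\cdot)<\varepsilon^{L_j\kappa}$ on $B_{2j+2}$. Since $\varepsilon^{\kappa/L_j}\le\rho$, statement $(\mathrm H_j)$ with $\varepsilon^\kappa$ in place of $\varepsilon$ gives (9).

*Step 2: A finite-dimensional family.* Some $W_0=\bigwedge_{l=1}^j\widehat G_{j_l}(s_l)\in\mathcal W_j(s)$ has norm at least $\sigma$ at a point of $B_{2j}$. Apply (P2) on the segment from $\omega$ to that point, to $p\,b(w)$ and a component of $W_0$. This gives $\omega_1=(\theta^1,\nu^1)\in B_{2j}$ at which
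$$
|p\,b(w)|\ge c\varepsilon^2,\qquad|W_0|\ge c\sigma .
$$

For each $l\le j$, choose a set $E_l\subset[0,s]$ of measure at least $\sigma^2/2$, within distance $\sigma^2$ of $s_l$, on which $\nu^1_{j_l}$ stays on one side of $1/2$. Put $\psi_l=\pm e_{j_l}\mathbf 1_{E_l}/|E_l|$, with the sign pointing toward the other side. Consider the pairs
$$
\Big(\theta,\ \nu^1+\sum_{l=1}^j a_l\psi_l\Big),\qquad a\in[0,\sigma^3]^j,
$$
where $\theta$ ranges over a cube of side $\sigma^3$ in $J$ with a corner at $\theta^1$. For small $\varepsilon$, all these pairs lie in $\Omega$ and in $B_{2j+1}$.

The vector $\Psi(s)^{-1}\partial_{a_l}w$ is, up to sign, the average of $\widehat G_{j_l}$ over $E_l$. The exterior product of these vectors is thus, up to sign, an average of elements of $\mathcal W_j(s)$, and it equals $\pm W_0(\omega_1)+O(\sigma^2)$. Together with (9) and the boundedness of $\Psi^{\pm1}$, this gives, throughout the family,
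$$
\|(\partial_aw)^\dagger\|\le C/\sigma,\qquad
\operatorname{dist}(\partial_{\theta_l}w,\ \operatorname{range}\partial_aw)\le C\varepsilon^\kappa/\sigma.\tag{10}
$$
If $j=0$, there is no variable $a$ and the range is $\{0\}$.

*Step 3: Matching the states.* Define $\beta(a,\theta,\xi)\triangleq p\,(\Phi_\xi^*b)(w)$ for $\xi\in[0,\sigma^3]$. At one corner of its domain, $|\beta|\ge c\varepsilon^2$. By (P3), $|\beta|\ge c\varepsilon^2$ throughout a subcube of side $c\sigma^3$. Let $(a^*,\theta^*,\xi^*)$ be its center, and let $w^*$ be the corresponding state.

Let $J'$ be the cube of side $\sigma^5$ centered at $\theta^*$. For $\theta\in J'$, move the parameter from $\theta^*$ to $\theta$ along a segment in unit time, and solve
$$
a'=-(\partial_aw)^\dagger\,\partial_\theta w\,(\theta-\theta^*),\qquad a(0)=a^*.
$$
By (10), $|a'|\le C\sigma^4$, so the path stays in the subcube. Along it, $|w'|\le C\varepsilon^\kappa\sigma^4$. The state $w_\theta$ at its endpoint therefore satisfies
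$$
|w_\theta-w^*|\le\varepsilon^\kappa.\tag{11}
$$
Let $p_\theta$ be the covector at that endpoint.

*Step 4: Contradiction.* Let $I$ be the interval of length $\sigma^5$ centered at $\xi^*$. For $\xi\in I$ and $\theta\in J'$, Lemma 3 and (7) give
$$
\varphi(h(w_\theta)+\gamma(\xi),\theta)\;p_\theta(\Phi_\xi^*b)(w_\theta)
=p_\theta X_\theta(w_\theta)-p_\theta(\Phi_\xi^*A)(w_\theta)+O(\varepsilon^4).
$$
Replace $\Phi_\xi^*A$ and $\Phi_\xi^*b$ by their Taylor polynomials of degree $\lceil4/\kappa\rceil$ at $w^*$. By (11), the error is $O(\varepsilon^4)$. The relation becomes $\varphi\,\beta_\theta(\xi)=\alpha_\theta(\xi)+O(\varepsilon^4)$, with $|\beta_\theta|\ge c\varepsilon^2$ on $I$.

Both $\alpha_\theta$ and $\beta_\theta$ lie in the span of the constant function and the components of the Taylor coefficients, regarded as functions of $\xi$. This space does not depend on $\theta$, and its dimension is at most $R_j$. Division by $\beta_\theta$ and another use of (11) give
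$$
\sup_{I\times J'}\left|\varphi(h(w^*)+\gamma(\xi),\theta)-\frac{\alpha_\theta(\xi)}{\beta_\theta(\xi)}\right|\le C\varepsilon^\kappa .
$$
By Lemma 2 and (8), the left side is at least $c\sigma^{5n_{R_j}}=c\varepsilon^{5\kappa/6}$. This is impossible for small $\varepsilon$. ∎

#### Part 3: Completion of the induction

**Lemma 5.** Statement $(\mathrm H_i)$ holds for $0\le i\le N$. In particular, if $D_{r+1}(T,\cdot)\equiv0$ on $\Omega$, then $S_r(T,\cdot)\equiv0$ on $\Omega$.

*Proof.* Assume $(\mathrm H_j)$ for $j<i$, which is vacuous when $i=0$. Take $\mu,L$ from Lemma 4 and put $L_i=\max\{L,2/\mu\}$. Assume the hypothesis of $(\mathrm H_i)$. If $t<\varepsilon^2$, then (6) gives $S_i(t,\omega)\le C\varepsilon^2\le\varepsilon$.

Otherwise, let $Q(s)$ be the supremum of $|W\wedge\zeta_l(s)|$ over all $l$, all $W\in\mathcal W_i(t)$, and the ball $B(\omega,2\varepsilon^\mu)$. This function is continuous, and $Q(0)=0$. Suppose that it first reaches $\varepsilon$ at $s^*\le t$.

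Lemma 4 then applies for every $s\le s^*$ at every point of $B(\omega,\varepsilon^\mu)$. Integration in (6) gives $|W\wedge\zeta_l(s^*)|\le C\varepsilon^2$ on that ball. Applied on segments starting at $\omega$, (P1) extends this bound to $B(\omega,2\varepsilon^\mu)$ with a larger constant. Hence $\varepsilon=Q(s^*)\le C\varepsilon^2$, a contradiction. Therefore $S_i(t,\omega)\le Q(t)<\varepsilon$.

The last assertion follows by letting $\varepsilon\to0$. ∎

### C. Loss of convergence under finite excitation

Consider one sampling interval, shifted to $[0,T]$, with the initial state and the filter fixed. The combined state $w=(t,x,z)$ obeys
$$
\dot w=Z(w,u)+\varphi(h(x),\theta)\,(0,b,0),
$$
where $Z$ is smooth but need not be affine in $u$. Let $E(\theta,u)$ be the terminal state.

Input variations are smooth and compactly supported in $(0,T)$, and their size is measured in the supremum norm. Call $(\theta_0,u_0)$ *regular* if $\operatorname{rank}\partial_uE$ has a local maximum there. The rank is bounded and lower semicontinuous. Hence the regular pairs form an open dense set, on which the rank is locally constant.

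**Lemma 6.** Let Assumption 1 hold, let $\varphi$ not be linear-fractional, and let $(\theta_0,u_0)$ be regular. For all $\theta$ near $\theta_0$, there are variations $v_\theta$, tending to zero as $\theta\to\theta_0$, such that $E(\theta,u_0+v_\theta)=E(\theta_0,u_0)$.

*Proof.* The main claim is that, at every regular pair,
$$
\operatorname{range}\partial_\theta E\subset\operatorname{range}\partial_uE.\tag{12}
$$
Since time is a state, $u_0$ can be absorbed into $Z$, so let $u_0=0$. Let $r$ be the rank at $(\theta_0,0)$. Choose $\delta$ such that solutions exist and the rank is at most $r$ whenever $|\theta-\theta_0|<\delta$ and $\|u\|_\infty<\delta$. For such a pair, with $\Psi$ the fundamental matrix,
$$
\operatorname{range}\partial_uE=\Psi(T)\operatorname{span}\{\Psi(s)^{-1}\partial_{u_j}Z(w(s),u(s)):0<s<T,\ j\le m\}.
$$

Along any uniform limit $(w,\Psi)$ of these trajectories, the space
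$$
\mathcal V\triangleq\operatorname{span}\{\Psi(s)^{-1}\partial_{u_j}Z(w(s),v):0<s<T,\ |v|<\delta,\ j\le m\}
$$
has dimension at most $r$. Otherwise, choose $r+1$ independent generators, with values $v_l$ and times $s_l$. By continuity, the times can be taken distinct. Modify an approximating input on very short intervals so that it equals $v_l$ at $s_l$. This changes $(w,\Psi)$ arbitrarily little and produces rank at least $r+1$, a contradiction.

For small $\eta\in(0,\delta)$, form (5) with
$$
A=Z(\cdot,0),\qquad G_j=\big(Z(\cdot,\eta e_j)-Z(\cdot,0)\big)/m,
$$
and with a small cube $J$ centered at $\theta_0$. Its trajectories remain in a compact set, and $Dh\,G=(\eta/m)Dh\,g$ has rank $d$.

The right side of (5) is a convex combination of the original fields at the inputs $0,\eta e_1,\dots,\eta e_m$. The chattering lemma [16] states that trajectories of such convex combinations are uniform limits of trajectories that switch among the fields. Apply it to $(w,\Psi)$, smooth the switches, and make the input zero near the endpoints. It follows that $\dim\mathcal V\le r$ along every trajectory of (5).

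Since $G_j=m^{-1}\int_0^\eta\partial_{u_j}Z(\cdot,\tau e_j)\,d\tau$, every $\widehat G_j(s)$ lies in $\mathcal V$. Thus $D_{r+1}(T,\cdot)\equiv0$, and Lemma 5 gives $S_r(T,\cdot)\equiv0$.

At $(\theta_0,0)$, $\mathcal V=\Psi(T)^{-1}\operatorname{range}\partial_uE$. For small $\eta$, the vectors $\widehat G_j(s)$ span this space, because $(m/\eta)G_j\to\partial_{u_j}Z(\cdot,0)$. Hence $S_r=0$ means that every $\zeta_l(T)$ lies in $\mathcal V$. This proves (12).

Finally, choose variations $\psi_1,\dots,\psi_r$ whose images span the range at $(\theta_0,u_0)$, and consider $E(\theta,u_0+\sum_la_l\psi_l)$. Near $(\theta_0,0)$, $\partial_aE$ has rank $r$, and (12) gives $\operatorname{range}\partial_\theta E\subset\operatorname{range}\partial_aE$. Integrating $da=-(\partial_aE)^\dagger\partial_\theta E\,d\theta$ along rays from $\theta_0$ keeps $E$ constant and provides $v_\theta$. ∎

**Theorem 2.** Let Assumption 1 hold, and suppose that $\varphi$ is not linear-fractional. Fix any smooth estimator, any sampling instant $t_K>0$, any experiment $(x_0,\bar\theta,\bar u)$ on $[0,t_K]$, and any $\delta>0$.

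(a) There are an open ball $J\subset\Theta$ within distance $\delta$ of $\bar\theta$, and smooth inputs $u_\theta$ with $\sup_{[0,t_K]}|u_\theta-\bar u|<\delta$, such that all the experiments $(x_0,\theta,u_\theta)$, $\theta\in J$, leave identical records at $t_0,\dots,t_K$.

(b) If Assumption 2 also holds, these experiments can be chosen and extended so that, for all $t\ge t_{K+1}$, $x(t)=0$, $u(t)=0$, and $\hat\theta(t)$ is the same for all $\theta\in J$. In particular, the estimate converges to the true parameter in at most one of them.

*Proof.* (a) Decrease $\delta$ so that the plant solution exists for all parameters and inputs within $\delta$ of the nominal ones. Suppose that the records agree through $t_k$ for all parameters in a ball, as they do for $k=0$. Then all these experiments have the same plant state, filter, and filter initialization at $t_k$.

On $[t_k,t_{k+1}]$, choose a regular pair whose parameter lies in the ball and whose input is within $\delta/2$ of $\bar u$. Lemma 6 gives a smaller ball, and inputs for which the terminal states agree. The inputs equal $\bar u$ near both endpoints, so they join smoothly and the records at $t_{k+1}$ agree. Induction proves (a).

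(b) Consider all parameters in the ball from (a), and all smooth continuations of the input to $[t_K,t_{K+1}]$ for which the solution exists. Choose a pair that maximizes $\operatorname{rank}\partial_uE$. This rank is attained by finitely many variations, supported before some $t'<t_{K+1}$.

By Assumption 2, the input can be changed after $t'$ so that the plant comes to rest before $t_{K+1}$. The rank does not decrease, since the linearized flow after $t'$ is invertible. The modified pair is therefore regular.

Lemma 6 now gives a ball of parameters with identical records at $t_{K+1}$, with $x(t_{K+1})=0$, and with inputs that vanish near $t_{K+1}$. Extend these inputs by zero. Every plant then remains at the origin, and the estimator receives the same signals forever. ∎

Say that an estimator *converges under finite excitation* if there are an experiment $(x_0,\bar\theta,\bar u)$ on some interval $[0,T]$ and a number $\delta>0$ with the following property. In every experiment $(x_0,\theta,u)$ on $[0,\infty)$ with bounded $x$ and $u$,
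$$
|\theta-\bar\theta|<\delta\ \text{ and }\ \sup_{[0,T]}|u-\bar u|<\delta\quad\Longrightarrow\quad\hat\theta(t)\to\theta .
$$
This requirement is deliberately weak. It is implied by any convergence guarantee whose hypothesis is a satisfiable strict inequality, such as (4), that depends continuously on a finite part of the experiment.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\theta\mapsto\varphi_\theta$ be injective. A smooth estimator that converges under finite excitation exists if and only if $\varphi$ is linear-fractional. In that case, convergence can be achieved in finite time.

*Proof.* If $\varphi$ is not linear-fractional, extend the nominal experiment to a sampling instant using Assumption 2, and apply Theorem 2(b).

If it is linear-fractional, the rank condition in Assumption 1 allows $y$ to follow $h(x_0)+\gamma(t)$ for a short time. No nonzero element of $V^2$ vanishes on this arc. Hence (4) holds for this experiment and all nearby ones, and Theorem 1 applies. ∎

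## VI. Examples

**The two-link manipulator.** In the model of [1], replace the friction term $\tanh\dot q_1$ by $\tanh(\theta\dot q_1)$, with $\theta>0$, and let all the other coefficients be known. In position and momentum coordinates, the model has the form (1) with $y=\dot q_1$, and Assumptions 1 and 2 hold.

For rationally independent $\theta_1,\dots,\theta_k$, the functions $e^{2\theta_ly}$ are algebraically independent, and hence so are the functions $\tanh(\theta_ly)$. By Lemma 1, $\tanh(\theta y)$ is not linear-fractional. No smooth estimator of the slope converges under finite excitation.

The same argument applies to $\sin(\theta y)$ and to the Stribeck-type term $y\,e^{-\theta y^2}$. In contrast, $\theta y/(1+\theta^2y^2)$ is linear-fractional, and any nonconstant $y$ determines $\theta$.

**Finite smoothness.** The obstruction disappears if only finitely many derivatives of the filter are required.

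**Proposition 1.** Let $\dot x=\varphi(x,\theta)+u$ be scalar, with $\varphi$ analytic, $P=1$, $x(0)=x_0$, and $\partial_\theta\varphi(x_0,\bar\theta)\ne0$. For every $k\ge1$ and every bound on $|u|$, there are $t_1>0$ and a $C^k$ filter with $k+1$ states such that $(x(t_1),z(t_1))$ determines $\theta$, for all $\theta$ near $\bar\theta$.

*Proof.* Write
$$
\varphi(x,\theta)=\sum_{j=0}^kc_j(\theta)(x-x_0)^j+(x-x_0)^{k+1}r(x,\theta).
$$
By the implicit function theorem, $c_0(\vartheta)+\sum_{j=1}^kc_j(\vartheta)a_j=q$ has a smooth solution $\vartheta(a,q)$ near $(0,c_0(\bar\theta))$. Extend it to a smooth $\Theta$-valued function that is constant outside a compact set. Let $\chi$ be smooth and compactly supported, with $\chi(s)=s^{k+1}$ whenever $|s|$ is at most a local bound on $|\dot x|$.

With $\mathbf z=(z_1,\dots,z_k)$, use the filter
$$
\dot z_j=(x-x_0)^j\quad(1\le j\le k),\qquad
\dot z_0=u+t^{k+1}\chi\Big(\frac{x-x_0}{t}\Big)\,r\Big(x,\vartheta\Big(\frac{\mathbf z}{t},\frac{x-z_0}{t}\Big)\Big),
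$$
where $\mathbf z(0)=0$, $z_0(0)=x_0$, and the last term is zero for $t\le0$. The derivatives of that term of order at most $k$ are $O(t)$, locally uniformly, so the filter is $C^k$.

On a short interval $[0,t_1]$, substitution shows that $z_0=x-c_0(\theta)t-\sum_{j=1}^kc_j(\theta)z_j$ is a solution. By uniqueness, it is the solution. Hence $\theta=\vartheta(\mathbf z/t,(x-z_0)/t)$ at $t=t_1$. ∎

**Relative degree.** The rank condition in Assumption 1 cannot be omitted either. For $\ddot q=\sin(\theta q)+u$, started from rest at $q=0$,
$$
\tfrac12\dot q^2-\int_0^tu\dot q\,d\tau=\frac{1-\cos\theta q}{\theta}.
$$
One smooth integrator and one sample at a small $q\ne0$ determine $\theta$ locally, although the uncertainty is not linear-fractional.

## VII. Concluding remarks

For the plants and smooth estimators considered here, exact convergence under finite excitation is possible precisely when denominators can be cleared to obtain a finite linear relation. For every other analytic parameterization, a residual error of the kind bounded in [1] is unavoidable. It cannot be eliminated by raising the gains, enlarging the history stack, or changing the purging rule.

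The result gives no estimator-independent lower bound on that error. It also does not cover nonsmooth filters or resets triggered between the prescribed sampling instants. Characterizations for several uncertain channels and for higher relative degree remain open, and the last example shows that they must account for balance laws such as conservation of energy.
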